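\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Stochastic Ordering via Natural Scale]{A Note on the Stochastic Ordering of Time Changed Controlled Diffusions via Natural Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"auerle and Bayraktar showed that a one-dimensional controlled diffusion is, after time changes, stochastically dominated by the extremal process which maximizes the ratio $\mu/\sigma^2$ of drift to variance. They assume that the maximal ratio is locally Lipschitz and of linear growth. We give a simpler proof, with no auxiliary stochastic differential equation and no Gronwall estimate. In natural scale the extremal process runs along a Brownian path, and the controlled process stays below the same path. Given a non-exploding extremal process, the maximal ratio only has to be locally integrable. The comparison of ruin probabilities follows for controlled processes with infinite total quadratic variation.
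\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Scale Function, Time Change, Coupling, Stochastic Ordering.}

\noindent{\small\textsc{AMS subject classifications:} 60E15, 60H30, 93E20.}

\section{Introduction}\label{sec:intro}\noindent
Let $(X_t)_{t\ge0}$ be a real-valued It\^o process whose drift $\mu_t$ and volatility $\sigma_t>0$ are selected from a set $\K(X_t)$, possibly in a non-Markovian way. Pestien and Sudderth \cite{ps} found that a controller who wants to reach a goal before being ruined should maximize $\mu/\sigma^2$. B\"auerle and Bayraktar \cite[Theorem 2.2]{bb} explained this rule by an ordering of whole processes. Let $X^*$ be the extremal process which follows the rule, and suppose that the maximal ratio is locally Lipschitz with linear growth. Their theorem states that for every admissible $X$ there are continuous, strictly increasing time changes $T,U:\R_+\to\R_+$ with $(X_{T(t)})\le_{st}(X^*_{U(t)})$.

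The proof in \cite{bb}, which is the only one we know of, chooses the clocks so that both processes have volatility one. The drifts then remain to be compared, and they are evaluated at different points. This takes the strong solution of an auxiliary equation, uniqueness in law to identify that solution, a localization and Gronwall's lemma.

We first remove the drift of $X^*$ with its scale function $p$, and change time afterwards. Then $p(X^*)$ becomes a Brownian motion and $p(X)$ becomes a Brownian motion minus a nondecreasing process, so there is nothing left to estimate. The four steps just listed are replaced by It\^o's formula and a substitution in an integral. The Lipschitz and growth conditions disappear with them, and local integrability of the maximal ratio is enough. The argument also covers processes with finite total quadratic variation. These are allowed in the statement in \cite{bb}, but the clocks used there are not finite for them.

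The ingredients are classical. The supermartingale property of $p(X)$ underlies the verification argument in \cite{ps}; see \cite{ksu} for a related problem with stopping. Recovering a driftless diffusion from a Brownian path is the time change construction of Engelbert and Schmidt \cite{es}, see also \cite[Section 5.5]{ks}. Hajek \cite{hajek} and Hobson \cite{hobson} run one Brownian motion on two clocks in order to obtain convex comparisons. The idea of ordering $X$ and $X^*$ by separate time changes and a common Brownian motion is due to \cite{bb}. What we add is the observation that in natural scale this coupling is ordered automatically.

Section \ref{sec:model} contains the model and the complete proof of the comparison theorem. Section \ref{sec:ruin} is a complement. There we discuss when the time changes are surjective and deduce the comparison of ruin probabilities.

\section{The Model and the Comparison Theorem}\label{sec:model}\noindent
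We work in the setting of \cite{bb}. For each $y\in\R$ a set $\K(y)\subset\R\times(0,\infty)$ is given. The class $\A(x)$ consists of the processes
\begin{equation}\label{eq:sde}
X_t=x+\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u,\qquad t\ge0,
\end{equation}
where $W$ is a Brownian motion for a filtration $(\F_t)$ with the usual conditions, $\mu$ and $\sigma$ are progressively measurable, $(\mu_t,\sigma_t)\in\K(X_t)$, and $\int_0^t(|\mu_u|+\sigma_u^2)\,du<\infty$ a.s.\ for all $t$. Suppose that $m$ and $s>0$ are measurable functions with
\begin{equation}\label{eq:ratio}
r(y):=\frac{m(y)}{s^2(y)}=\sup\Big\{\frac{\mu}{\sigma^2}:(\mu,\sigma)\in\K(y)\Big\},\qquad y\in\R.
\end{equation}
The \emph{extremal process} is a weak solution $X^*\in\A(x)$ of
\begin{equation}\label{eq:extremal}
dX^*_t=m(X^*_t)\,dt+s(X^*_t)\,dW^*_t,\qquad X_0^*=x.
\end{equation}
As in \cite{bb}, its existence for all times is a standing assumption. We will not use uniqueness.

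\begin{definition}
We write $(X_t)\le_{st}(Y_t)$ if $\E h(X_{t_1},\dots,X_{t_n})\le\E h(Y_{t_1},\dots,Y_{t_n})$ whenever $n\in\N$, $t_1,\dots,t_n\ge0$, the function $h:\R^n\to\R$ is measurable and increasing in each variable, and both expectations exist.
\end{definition}

This is a relation between laws, so we are free to choose the probability space on which the weak solution $X^*$ is realized.

We use two textbook results. The first is It\^o's formula. If $r$ is continuous, as it is in \cite{bb}, the usual $C^2$ version suffices. Otherwise we use that the same formula holds for functions with a locally absolutely continuous derivative \cite[Problem 3.7.3]{ks}. The second is the Dambis--Dubins--Schwarz theorem \cite[Theorem 3.4.6 and Problem 3.4.7]{ks}: for a continuous local martingale $N$ with $N_0=0$ there is, on a possibly extended space, a $(\G_v)$-Brownian motion $B$ such that $N_t=B_{\langle N\rangle_t}$ for all $t$ and each $\langle N\rangle_t$ is a $(\G_v)$-stopping time.

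Since locally Lipschitz functions are locally integrable, the next result contains Theorem 2.2 of \cite{bb}.

\begin{theorem}\label{thm:main}
Let $X\in\A(x)$ be arbitrary, let $X^*\in\A(x)$ solve \eqref{eq:extremal}, and assume that $m/s^2$ is locally integrable. On an extension of the probability space of $X$ there are a realization of $X^*$ and continuous, strictly increasing time changes $T,U:\R_+\to\R_+$, with $\max\{T(t),U(t)\}=t$, such that almost surely
\begin{equation}\label{eq:order}
X_{T(t)}\le X^*_{U(t)}\qquad\text{for all }t\ge0.
\end{equation}
In particular $\big(X_{T(t)}\big)\le_{st}\big(X^*_{U(t)}\big)$.
\end{theorem}

\begin{proof}
The scale function
\[
p(y):=\int_x^y\exp\Big(-2\int_x^z r(w)\,dw\Big)dz
\]
satisfies $p(x)=0$, $p'>0$ and $p''=-2rp'$ a.e. Hence It\^o's formula gives
\begin{equation}\label{eq:ito}
p(X_t)=\int_0^tp'(X_u)\sigma_u\,dW_u-\int_0^tp'(X_u)\big(r(X_u)\sigma_u^2-\mu_u\big)du=:N_t-A_t.
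\end{equation}
By \eqref{eq:ratio} the process $A$ is nondecreasing, and the corresponding term for $X^*$ vanishes. So the Dambis--Dubins--Schwarz theorem yields Brownian motions $B$ and $B^*$ with
\begin{equation}\label{eq:dds}
p(X_t)\le B_{C_t},\qquad p(X^*_t)=B^*_{C^*_t},
\end{equation}
where the clocks $C_t:=\int_0^tp'(X_u)^2\sigma_u^2\,du$ and $C^*_t:=\int_0^t(p's)^2(X^*_u)\,du$ are continuous and strictly increasing.

We may take $B^*=B$. Indeed, put $g:=(p's)^{-2}\circ p^{-1}$ on $p(\R)$ and $g:=1$ elsewhere. The substitution $v=C^*_u$ gives
\begin{equation}\label{eq:clock}
\int_0^{C^*_t}g(B^*_v)\,dv=\int_0^tg\big(p(X^*_u)\big)\,dC^*_u=t.
\end{equation}
Since $g>0$, it follows that $C^*_t$ is the first time at which $\int_0^\cdot g(B^*_v)\,dv$ reaches $t$. Thus $C^*$ and $X^*=p^{-1}(B^*_{C^*})$ are measurable functions of $B^*$ alone, and evaluating these functions at $B$ leaves the law of $(B^*,C^*,X^*)$ unchanged.

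Now follow the slower clock. The function $\rho(t):=\min\{C_t,C^*_t\}$ is continuous, strictly increasing, and takes values in the ranges of both $C$ and $C^*$. Therefore
\[
T:=C^{-1}\circ\rho,\qquad U:=(C^*)^{-1}\circ\rho
\]
are continuous and strictly increasing, with $\max\{T(t),U(t)\}=t$. By \eqref{eq:dds},
\[
p\big(X_{T(t)}\big)\le B_{\rho(t)}=p\big(X^*_{U(t)}\big),
\]
which is \eqref{eq:order} because $p$ is strictly increasing.
\end{proof}

Note that $T$ and $U$ are time changes in the strict sense, that is, families of stopping times. Both are at most $t$ at time $t$, and for $u<t$ we get from \eqref{eq:clock}
\begin{align*}
\{T(t)\le u\}&=\{C^*_t\le C_u\}=\Big\{\int_0^ug(N_w)\,dC_w\ge t\Big\}\in\F_u,\\
\{U(t)\le u\}&=\{C_t\le C^*_u\}\in\G_{C^*_u}.
\end{align*}
The second line holds because $C_t$ and $C^*_u$ are $(\G_v)$-stopping times. Here $(\G_{C^*_u})_{u\ge0}$ is the filtration which comes with our realization of $X^*$: in it, $p(X^*)=B_{C^*}$ is a local martingale with quadratic variation $C^*$.

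\section{Surjective Time Changes and the Probability of Ruin}\label{sec:ruin}\noindent
The identity $\max\{T(t),U(t)\}=t$ shows that on every path at least one of the time changes maps onto $\R_+$. Theorem 2.2 of \cite{bb} does not assert that both do, and under its hypotheses this cannot always be achieved.

\begin{example}\label{ex}
Let $\K(y)=\{0\}\times(0,1]$, $x=0$, $m=0$ and $s=1$, so that $X^*$ is a Brownian motion. The admissible process $X_t=\int_0^te^{-u}\,dW_u$ has $\langle X\rangle_\infty=\frac12$ and hence bounded paths. If $U$ is onto, then $\inf_tX^*_{U(t)}=-\infty$ a.s., so $(X_{T(t)})\le_{st}(X^*_{U(t)})$ fails for every $T$.
\end{example}

The proof in \cite{bb} inverts $\langle X\rangle$ and $\langle X^*\rangle$, and so tacitly assumes that both tend to infinity. We now examine this case. For the rest of the section we keep the assumptions of Theorem \ref{thm:main} and the coupling constructed in its proof.

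\begin{lemma}\label{lem:escape}
Almost surely the following hold.
\begin{itemize}
\item[(a)] If $\langle X\rangle_\infty=\infty$ and $U$ is bounded, then $X_t\to-\infty$.
\item[(b)] If $\langle X^*\rangle_\infty=\infty$ and $T$ is bounded, then $X^*_t\to+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
If $U$ is bounded, then $T$ is onto and $C_\infty=C^*_{U(\infty)}<\infty$. Hence $p(X_t)=B_{C_t}-A_t$ converges in $[-\infty,\infty)$, and $X_t$ has a limit in $[-\infty,\infty]$. A finite limit would keep $p'(X)$ away from zero and force $C_\infty=\int_0^\infty p'(X_u)^2\,d\langle X\rangle_u=\infty$. The limit $+\infty$ is excluded by \eqref{eq:order}, whose right-hand side is bounded. This proves (a). In (b) the same argument shows that $X^*$ has an infinite limit, and \eqref{eq:order} excludes $-\infty$.
\end{proof}

This gives Corollary 2.3 of \cite{bb}, on which the solutions of the ruin problems in that paper rest. Example \ref{ex} shows that the hypothesis on $\langle X\rangle$ cannot be dropped.

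\begin{corollary}
If $\langle X\rangle_\infty=\infty$ a.s., then in the coupling $\inf_{t\ge0}X_t\le\inf_{t\ge0}X^*_t$ a.s. In particular
\[
\PP\Big(\inf_{t\ge0}X^*_t<b\Big)\le\PP\Big(\inf_{t\ge0}X_t<b\Big)\qquad\text{for all }b\in\R.
\]
\end{corollary}

\begin{proof}
Where $U$ is onto, take the infimum in \eqref{eq:order}. Elsewhere $\inf_tX_t=-\infty$ by Lemma \ref{lem:escape}(a).
\end{proof}

By the lemma, one time change can only stall when the other process escapes in the direction which widens the gap. There is then room to let both processes run forever.

\begin{corollary}\label{cor:onto}
If $\langle X\rangle_\infty=\langle X^*\rangle_\infty=\infty$ a.s., then there are random increasing homeomorphisms $\tilde T,\tilde U$ of $\R_+$, not necessarily consisting of stopping times, such that a.s.\ $X_{\tilde T(t)}\le X^*_{\tilde U(t)}$ for all $t\ge0$.
\end{corollary}

\begin{proof}
We argue path by path. If $T$ and $U$ are both unbounded, we keep them. Suppose that $T$ is bounded, so that $U$ is onto, and put
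\[
F(v):=v+\max_{0\le u\le T(\infty)+v}X_u,\qquad G(t):=\inf_{u\ge t}X^*_{U(u)}.
\]
Both functions are continuous and tend to infinity, the second by Lemma \ref{lem:escape}(b). Moreover $F$ is strictly increasing, $G$ is nondecreasing and $G(0)\le x\le F(0)$. With $\psi(t):=F^{-1}(\max\{G(t),F(0)\})$, the maps $\tilde T:=T+\psi$ and $\tilde U:=U$ are therefore increasing homeomorphisms of $\R_+$. Where $\psi(t)=0$ the claim is \eqref{eq:order}, and elsewhere
\[
X_{\tilde T(t)}\le F(\psi(t))=G(t)\le X^*_{\tilde U(t)}.
\]
If $U$ is bounded, apply the same construction to $(-X^*,U)$ and $(-X,T)$ in place of $(X,T)$ and $(X^*,U)$, using Lemma \ref{lem:escape}(a).
\end{proof}

Our time changes are in general different from the inverse quadratic variations used in the proof in \cite{bb}. When both quadratic variations diverge, those are surjective and consist of stopping times at once, whereas the modification in Corollary \ref{cor:onto} looks into the future. The drawdown result \cite[Theorem 2.4]{bb} is formulated with those clocks. It concerns a constant maximal ratio, has its own direct proof, and is not treated here.

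\begin{thebibliography}{9}

\bibitem{bb}
{\sc N.~B\"auerle and E.~Bayraktar}, {\em A note on applications of stochastic ordering to control problems in insurance and finance}, arXiv:1210.3800 (2012). All references are to the arXiv text.

\bibitem{es}
{\sc H.~J. Engelbert and W.~Schmidt}, {\em On solutions of one-dimensional stochastic differential equations without drift}, Z. Wahrsch. Verw. Gebiete, 68 (1985), pp.~287--314.

\bibitem{hajek}
{\sc B.~Hajek}, {\em Mean stochastic comparison of diffusions}, Z. Wahrsch. Verw. Gebiete, 68 (1985), pp.~315--329.

\bibitem{hobson}
{\sc D.~G. Hobson}, {\em Volatility misspecification, option pricing and superreplication via coupling}, Ann. Appl. Probab., 8 (1998), pp.~193--205.

\bibitem{ks}
{\sc I.~Karatzas and S.~E. Shreve}, {\em Brownian motion and stochastic calculus}, second ed., Springer-Verlag, New York, 1991.

\bibitem{ksu}
{\sc I.~Karatzas and W.~D. Sudderth}, {\em Control and stopping of a diffusion process on an interval}, Ann. Appl. Probab., 9 (1999), pp.~188--196.

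\bibitem{ps}
{\sc V.~C. Pestien and W.~D. Sudderth}, {\em Continuous-time red and black: how to control a diffusion to a goal}, Math. Oper. Res., 10 (1985), pp.~599--611.

\end{thebibliography}

\end{document}
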